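# THE MULTIPLIER RULE CAN FAIL ON EVERY INTERVAL IN AN ANALYTIC PROBLEM OF LAGRANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary conditions of Clarke and de Pinho give the multiplier rule at a Lipschitz minimizer of a smooth problem of Lagrange whose constraints have full rank. We show that for absolutely continuous minimizers not even a local form of the rule survives. We consider constraints $y'=g(t,x)$ with $x$ scalar and $g$ polynomial. For one fixed cubic $g$ and any nonempty closed set $F\subset[0,1]$, we construct boundary values and a real analytic Lagrangian, uniformly convex in $x'$, with the following property: minimizers exist, and $F$ is exactly the set of times near which they have no multiplier, normal or abnormal. It is also the set of times near which they fail to be Lipschitz. In particular, both failures can occur on every interval. Degree three is the least possible in this class. When $g$ has degree at most two and the Lagrangian is $C^2$ with positive second derivative in $x'$, we prove that both sets are closed and of measure zero.

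**Key words.** problem of Lagrange, multiplier rule, mixed constraints, partial regularity, Lavrentiev phenomenon

**AMS subject classifications.** 49K15, 49N60

## 1. Introduction.

This article concerns the limits of the multiplier rule for variational problems with a pointwise constraint $h(t,X(t),X'(t))=0$. Clarke and de Pinho [2] derive the rule from their general theory of mixed constraints. For smooth data and constraints of full rank, they obtain it at every Lipschitz minimizer [2, Corollary 5.2]. They also treat minimizers that are only absolutely continuous, which are the ones that existence theory provides, on condition that certain Lipschitz parameters are summable near the minimizer.

Ball and Mizel [1] showed that some condition of this kind is needed even without constraints. In that case, however, little is lost in its absence. By Tonelli's partial regularity theorem [12, 1], a minimizer for a smooth Lagrangian with positive second derivative in the velocity is locally Lipschitz on an open set of full measure, and the Euler equation holds there. One may therefore ask whether the summability hypotheses of [2] can be dropped for such Lagrangians, at the price of asserting the rule only on an open set of full measure, or at least on some interval.

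The answer is no. Our principal result, Theorem 2.2, exhibits a problem with real analytic data whose unique solution satisfies the multiplier rule on no interval. The constraints are polynomial, affine in the velocity and of full rank everywhere. The Lagrangian is uniformly convex and grows as fast as we please. More generally, the set on which the rule fails can be any nonempty closed set.

The constraints in the example have the form $y'=g(t,x)$, with $x$ scalar and $g$ cubic. Theorem 3.1 shows that Tonelli's theorem does extend to constraints of this form when $g$ is quadratic, so that the threshold is exact. Section 4 constructs the arc on which the example rests, Section 5 discusses earlier work, and Section 6 proves the two theorems.

An *arc* is an absolutely continuous function. Unless otherwise specified, an *interval* $I$ is a compact subinterval of $[0,1]$ of positive length $|I|$. Subscripts on $\Lambda$ and $g$ denote partial derivatives, and the degree of a polynomial is its total degree.

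## 2. A theorem on cubic constraints.

We are given functions $\Lambda:\mathbb R\times\mathbb R^{1+N}\times\mathbb R\to\mathbb R$ and $g:\mathbb R^2\to\mathbb R^N$, and points $X_0,X_1\in\mathbb R^{1+N}$. We consider the following problem for arcs $X=(x,y):[0,1]\to\mathbb R\times\mathbb R^N$:

$$
(P)\qquad
\begin{cases}
\text{Minimize } J(X):=\displaystyle\int_0^1\Lambda(t,X(t),x'(t))\,dt\\[2pt]
\text{subject to}\\
\qquad y'(t)=g(t,x(t))\quad\text{a.e.},\\
\qquad X(0)=X_0,\quad X(1)=X_1 .
\end{cases}
$$

The *basic hypotheses* are that $g$ is polynomial and that $\Lambda(t,X,v)$ is $C^2$ with $\Lambda_{vv}>0$. An arc is *admissible* if it satisfies the constraints. By convexity, $J(X)$ is well defined in $(-\infty,+\infty]$. A *solution* is a global minimizer of finite cost. An admissible arc $X_*$ of finite cost is a *local minimum* if, for some $\epsilon>0$, we have $J(X)\ge J(X_*)$ for all admissible $X$ with $\int_0^1|X'-X_*'|\,dt\le\epsilon$.

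This is a problem of Lagrange with $h=y'-g(t,x)$. Since $\partial h/\partial y'$ is the identity, the rank condition holds everywhere, and the calibrated constraint qualification of [2] holds with $M=1$.

We say that $X$ satisfies the **multiplier rule on an interval $I$** if there exist $\lambda_0\in\{0,1\}$ and arcs $p:I\to\mathbb R$, $q:I\to\mathbb R^N$, with $(\lambda_0,p,q)\not\equiv0$, such that along $X$

$$
p=\lambda_0\Lambda_v,\qquad p'=\lambda_0\Lambda_x-\langle q,g_x\rangle,\qquad q'=\lambda_0\Lambda_y\qquad\text{a.e. in } I. \tag{2.1}
$$

These are the Euler equations for $\lambda_0\Lambda+\langle\lambda(t),h\rangle$, which force $\lambda=q$. We impose neither transversality nor the Weierstrass condition. Define the closed sets

$$
\begin{aligned}
\Sigma(X)&:=\{t: X\text{ is Lipschitz on no neighborhood of }t\},\\
\Gamma(X)&:=\{t: X\text{ satisfies the multiplier rule on no neighborhood of }t\},
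\end{aligned}
$$

where the neighborhoods are intervals, taken relative to $[0,1]$.

The following is [2, Theorem 3.1], applied on $I$ with fixed endpoints to the system $x'=u$, $y'=g(t,x)$, with control set $\mathbb R$ and radius $1/2$.

PROPOSITION 2.1 (Clarke and de Pinho). *Let $X$ be a local minimum for $(P)$. If the function*

$$
t\mapsto\max\{|\Lambda_X(t,\xi,v)|:\ |\xi-X(t)|\le1,\ |v-x'(t)|\le1\} \tag{2.2}
$$

*is summable on an interval $I$, then $X$ satisfies the multiplier rule on $I$. In particular, $\Gamma(X)\subset\Sigma(X)$.*

Without summability, these two sets can be arbitrary.

THEOREM 2.2. *Let*

$$
g(t,x)=(x,\ tx,\ t^2x,\ x^2,\ tx^2,\ x^3). \tag{2.3}
$$

*Let $F\subset[0,1]$ be nonempty and closed, and let $\theta:\mathbb R\to\mathbb R$ be continuous. Then there exist $X_0,X_1\in\mathbb R^7$ and a real analytic $\Lambda:\mathbb R^9\to\mathbb R$ satisfying*

$$
\Lambda_{vv}\ge1,\qquad \Lambda(t,X,v)\ge\max\{\theta(v),v^2\},
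$$

*such that $(P)$ has a solution and the following assertions hold.*

1. *Every solution $X$ satisfies $\Gamma(X)=\Sigma(X)=F$.*
2. *Every admissible arc $X$ with $J(X)\le\min(P)+1$ satisfies $F\subset\Gamma(X)\cap\Sigma(X)$.*
3. *If $F=[0,1]$, then only one admissible arc has $J(X)\le\min(P)+1$. This arc, the unique solution, is Lipschitz on no interval and satisfies the multiplier rule on no interval.*

The proof is given in Section 6. We make three remarks on the case $F=[0,1]$.

First, $\theta$ is arbitrary and the solution has finite cost. Hence the boundedness of $x'$ in [2, Corollary 5.2] cannot be replaced by any condition $\int\theta(x')\,dt<\infty$ with $\theta\geq 0$ continuous, even if we ask for the rule on just one interval.

Second, the example is stable. Replace $\Lambda$ by any Lagrangian that satisfies the basic hypotheses and differs from $\Lambda$ by at most $1/2$ everywhere. By assertion 3, the same arc remains the unique solution. By Proposition 2.3 and Corollary 4.2 below, it still satisfies the rule on no interval.

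Third, the dynamics can be made autonomous. The linear change of variables

$$
z=\big(y_1,\ ty_1-y_2,\ \tfrac12(t^2y_1-2ty_2+y_3),\ y_4,\ ty_4-y_5,\ y_6\big)
$$

turns them into the control system

$$
x'=u,\quad z_1'=x,\quad z_2'=z_1,\quad z_3'=z_2,\quad z_4'=x^2,\quad z_5'=z_4,\quad z_6'=x^3. \tag{2.4}
$$

To exclude multipliers we shall use a simple observation. Call a continuous function $x$ *degenerate on $I$* if the $N$ components of $t\mapsto g_x(t,x(t))$ are linearly dependent on $I$. For (2.3), this means that a nonzero polynomial of degree at most two vanishes on the graph of $x|_I$.

PROPOSITION 2.3. *Suppose that $\Lambda\ge v^2-1$. If an admissible arc $X$ satisfies the multiplier rule on $I$, then $x$ is Lipschitz or degenerate on $I$.*

*Proof.* If $\lambda_0=1$, then $\Lambda_v$ is essentially bounded along $X$ on $I$. Convexity gives
$$v\Lambda_v(t,X(t),v)\ge\Lambda(t,X(t),v)-\Lambda(t,X(t),0)\ge v^2-C,$$
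so $x'$ is essentially bounded on $I$. If $\lambda_0=0$, then $p=0$, the arc $q$ is a nonzero constant, and $\langle q,g_x(t,x(t))\rangle=0$ on $I$. □

## 3. The quadratic case.

Lowering the degree by one restores Tonelli's conclusion. No growth or normality hypothesis is needed.

THEOREM 3.1. *Under the basic hypotheses, let the components of $g$ have degree at most two, and let $X_*$ be a local minimum for $(P)$. Then $\Sigma(X_*)$ has measure zero. Consequently, $X_*$ satisfies the multiplier rule near every point of a relatively open subset of $[0,1]$ of full measure.*

This is also proved in Section 6. Davie [7] showed that every closed null set is the singular set of a minimizer in an unconstrained problem with fixed endpoints, for a smooth Lagrangian with $\Lambda_{vv}>0$. That is the case $g=0$ of $(P)$. Together with Theorems 2.2 and 3.1, it gives a complete classification.

COROLLARY 3.2. *Consider all problems $(P)$ satisfying the basic hypotheses in which $g$ has degree at most $d$. The sets that occur as $\Sigma(X)$ for a solution $X$ are exactly the closed null subsets of $[0,1]$ if $d\le2$, and all the closed subsets of $[0,1]$ if $d\ge3$.*

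## 4. An arc with no local Lipschitz substitute.

Proofs of partial regularity replace the minimizer, on a short interval, by an arc of controlled slope. In this section $g$ is given by (2.3), and we construct an arc for which the constraints forbid every such replacement. The mechanism is that the integrals of the square and the cube of a narrow spike reveal both its height and its width.

Fix a smooth even function $\Theta$ with $\Theta''\ge2$ and $\Theta(v)\ge\max\{\theta(v),v^2\}+1$. We shall use *tents*

$$
T_j(t):=3^j\max\{\delta_j-|t-c_j|,\,0\},\qquad t\in\mathbb R,\quad j=1,2,\dots
$$

The *corners* of $T_j$ are $c_j$ and $c_j\pm\delta_j$. Its *sides* are $[c_j-\delta_j,c_j]$ and $[c_j,c_j+\delta_j]$. Let $\mu_j$ be the least distance between two of the $3j$ corners of $T_1,\dots,T_j$.

Let $(a_j)$ be a sequence in which every rational number in $[0,1]$ occurs infinitely often. Choose $c_j$ and $\delta_j>0$ inductively so that

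- the corners of $T_j$ are rational and differ from all earlier corners;
- $a_j$ is interior to a side of $T_j$;
- $\delta_j\Theta(3^{j+1})\le2^{-j}$ and, for $j\ge2$, $\|T_j\|_{L^2(\mathbb R)}\le2^{-j}\mu_{j-1}^{3/2}$.

The last condition gives

$$
\sum_{i>j}\|T_i\|_{L^2(\mathbb R)}\le\mu_j^{3/2}. \tag{4.1}
$$

Since $\sum_{i<j}3^i<3^j/2$, we also have the following *slope property*: on a side of $T_j$, the sum of $T_j$ and any set of earlier tents has a derivative of constant sign, with modulus between $3^j/2$ and $3^{j+1}/2$.

Set

$$
x_*:=\sum_{j\ge1}T_j\quad\text{on }[0,1].
$$

The series converges uniformly and in $W^{1,1}$. Almost every $t$ lies in only finitely many of the supports, and $|x_*'(t)|\le3^{j+1}$ if the last of these has index $j$. Hence

$$
J_*:=\int_0^1\Theta(x_*')\,dt\le\Theta(0)+\sum_j2\delta_j\Theta(3^{j+1})<\infty. \tag{4.2}
$$

PROPOSITION 4.1. *For every $K\ge1$ there exists $r>0$ such that, if $I$ is an interval with $|I|\le r$, then no $K$-Lipschitz function $x:I\to\mathbb R$ satisfies*

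$$
\int_Ig(t,x(t))\,dt=\int_Ig(t,x_*(t))\,dt. \tag{4.3}
$$

*Proof.* Choose $n$ with $3^n\ge10^{13}K$. Each corner of $T_1,\dots,T_n$ that lies in $[0,1]$ is rational, so it is interior to a side of some tent of index at least $n$. Choose $r$ so small that any interval of length at most $r$ containing one of these corners lies in the corresponding side.

Suppose that $|I|\le r$ and that a $K$-Lipschitz function $x$ satisfies (4.3). Then

$$
\int_IQ(t,x(t))\,dt=\int_IQ(t,x_*(t))\,dt\quad\text{for every polynomial $Q$ of degree at most 3.} \tag{4.4}
$$

Below, $\|\cdot\|_2$ is the norm of $L^2(I)$.

*Step 1. Decomposition of $x_*$.* Let $m$ be the largest index such that $I$ lies in a side of $T_m$, with $m=0$ if there is none. A tent of index greater than $m$ either vanishes on $I$ or has a corner in the interior of $I$. Infinitely many are of the second kind, by the choice of $(a_j)$. Let $j_1<j_2<j_3$ be the first three of their indices. On $I$ we have

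$$
x_*=b+Z+e,\qquad b:=\sum_{j\le m}T_j,\quad Z:=T_{j_1}+T_{j_2}+T_{j_3},\quad e:=\sum_{j>j_3}T_j\ge0 .
$$

Pick one corner in $I$ of each of the three tents in $Z$, and let $c$ be the middle one of these three distinct points. With $\mu:=\mu_{j_3}$, we have $[c-\mu,c+\mu]\subset I$. One half of this interval lies in a side of the tent to which $c$ belongs, so $\|Z\|_2^2\ge3\mu^3$. By (4.1),

$$
\|e\|_2\le\min\{\|Z\|_2,\ |I|^{3/2}\}. \tag{4.5}
$$

The corners of the three tents cut $I$ into at most ten intervals, which we call *pieces*.

*Step 2. Steep pieces are short.* Let $\gamma$ be any value taken by $x$. By (4.4), $\|x_*-\gamma\|_2=\|x-\gamma\|_2\le K|I|^{3/2}$. Hence $\|b+Z-\gamma\|_2\le2K|I|^{3/2}$.

Let $D$ be a piece, and suppose that $T_j\not\equiv0$ on $D$ for some $j\in\{m,j_1,j_2,j_3\}$, $j\ge1$. By the slope property, applied to the largest such index, $(b+Z)'$ has constant sign on $D$ and modulus at least $3^j/2$. Thus $\int_D(b+Z-\gamma)^2\,dt\ge(3^j/2)^2|D|^3/12$, and so

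$$
3^j\le14K\,(|I|/|D|)^{3/2}. \tag{4.6}
$$

If $m\ge1$, apply this with $j=m$ to the longest piece. We obtain $3^m\le500K$, which is also true when $m=0$. Therefore $b$ is $750K$-Lipschitz and $m<n$. By the choice of $r$ and the maximality of $m$, the interval $I$ contains no corner of $T_1,\dots,T_n$. It follows that $b$ is affine on $I$ and that $j_1>n$.

*Step 3. The cubic moment.* Put $z:=x-b$, a $751K$-Lipschitz function. Let $D$ be a piece on which $\int_DZ^2\,dt$ is largest, and set $l:=|D|$, $H:=\max_DZ$. On $D$, the function $Z$ is affine and nonnegative, with slope of modulus at least $3^n/2$. Hence $H\ge3^nl/2$. Moreover, (4.6) and $3^n\ge10^{13}K$ give $|I|>10^7l$.

Since $b$ is affine on $I$, we may use $Q=(x-b(t))^2$ and $Q=(x-b(t))^3$ in (4.4). With (4.5), this yields

$$
\int_Iz^2=\int_I(Z+e)^2\le4\int_IZ^2\le40H^2l,\qquad
\int_Iz^3=\int_I(Z+e)^3\ge\int_DZ^3\ge\frac{H^3l}{4}. \tag{4.7}
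$$

As $\int_Iz^3\le(\max_Iz)\int_Iz^2$, we deduce that $\max_Iz\ge H/160$.

Take a subinterval of $I$ of length $10^7l$ containing a maximum point of $z$. On it, $z$ varies by at most

$$
751K\cdot10^7l\le1502\cdot10^7\,KH/3^n<H/320 .
$$

Thus $z\ge H/320$ there, and $\int_Iz^2\ge10^7lH^2/320^2>40H^2l$. This contradicts (4.7). □

COROLLARY 4.2. *The function $x_*$ is neither Lipschitz nor degenerate on any interval.*

*Proof.* For the first assertion, take $x=x_*$ in Proposition 4.1 on a short subinterval. Next suppose that a nonzero polynomial $Q$ vanishes on the graph of $x_*|_I$, and choose one of least degree in $x$. That degree is positive, so $\partial Q/\partial x$ is a nonzero polynomial. By minimality it is nonzero at some point of the graph. The implicit function theorem then makes $x_*$ smooth on a subinterval, a contradiction. □

The arc $x_*$ is far from being isolated by the constraints. By Corollary 4.2, the derivative at $0$ of $\psi\mapsto\int_0^1g(t,x_*+\psi)\,dt$ is invertible on some six-dimensional space of smooth functions vanishing at $0$ and $1$. Approximate $x_*$ in $W^{1,1}$ by smooth functions with the same end values, and correct their six integrals within that space by the implicit function theorem. This shows that the solution in assertion 3 of Theorem 2.2, whose first component will be $x_*$, is a $W^{1,1}$ limit of smooth admissible arcs. Each of them costs more than $\min(P)+1$.

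## 5. Relation to the literature.

In the examples of Ball and Mizel [1], the integrated Euler equation fails; see also Clarke and Vinter [3], who consider the maximum principle as well. Davie [7] realized every closed null set as a singular set. By Tonelli's theorem, this is the most that can happen for a smooth unconstrained problem with $\Lambda_{vv}>0$. We borrow from this line of work, which goes back to Manià [10], the device of charging heavily for high speed away from a given curve.

The closest earlier examples of a total loss of regularity are due to Gratwick and Preiss, and to Gratwick [8]. The latter has a nowhere locally Lipschitz minimizer. These examples also place singular features at a dense sequence of points, but their Lagrangians are merely continuous in $(t,x)$, so the Euler equation is not defined. In Theorem 2.2 all the data are analytic, and the obstruction comes from the constraints.

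On the positive side, Clarke and Vinter extended Tonelli's theorem to nonsmooth Lagrangians [4] and to problems with higher derivatives [5], and they developed a regularity theory for time-invariant linear dynamics [6]. System (2.4) shows that partial regularity does not extend to time-invariant polynomial dynamics, even with a single control entering additively. Theorem 3.1 provides a class of nonlinear constraints to which it does extend.

For control-affine systems, Sarychev and Torres [11] prove that minimizers which are not abnormal extremals are Lipschitz, under growth conditions on the derivatives of the data. Theorem 2.2 shows that without such conditions this conclusion can fail on every interval. Extensions of [2] such as that of Li and Ye [9] weaken the constraint qualification, which is not at issue here.

It matters that Theorem 2.2 excludes abnormal multipliers. With a $C^\infty$ constraint, a nowhere Lipschitz solution is easy to produce: take $g\ge0$ vanishing exactly on its graph, and require $y(0)=y(1)$. That arc is the only admissible one, and it satisfies (2.1) with $\lambda_0=0$. We know of no earlier example, with smooth constraints of full rank and a smooth strictly convex superlinear Lagrangian, in which the rule fails on every interval.

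Our results have two limitations. The Lagrangian in Theorem 2.2 depends on $y$ as well as on $(t,x,x')$, and we do not obtain a polynomial one. Theorem 3.1 is proved only for scalar $x$.

## 6. Proofs of Theorems 2.2 and 3.1.

### Proof of Theorem 2.2.

We use two classical facts due to Whitney [13]. Every closed subset of $\mathbb R^n$ is the zero set of a nonnegative $C^\infty$ function. For every $L\in C^2(\mathbb R^n)$ and $\epsilon>0$, there is a real analytic function on $\mathbb R^n$ that differs from $L$, together with its partial derivatives of order at most two, by at most $\epsilon$ everywhere.

With $x_*$ as in Section 4, put

$$
y_*(t):=\int_0^tg(s,x_*(s))\,ds,\qquad X_*:=(x_*,y_*),\qquad X_0:=X_*(0),\quad X_1:=X_*(1).
$$

For $k\ge0$, let $U_k:=\{t\in[0,1]:\operatorname{dist}(t,F)\le2^{-k}\}$. Note that $U_0=[0,1]$. For $k\ge1$, let $r_k\in(0,2^{-k-1}]$ satisfy Proposition 4.1 with $K=k$. There exists $\eta_k\in(0,1/k]$ with the following property:

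$\mathbf{A}_k$: If $|I|=r_k$ and $x$ is continuous with $|x-x_*|\le\eta_k$ on $I$, then $x$ is neither $k$-Lipschitz nor degenerate on $I$.

Indeed, every such $I$ contains a cell of a fixed finite partition of $[0,1]$ of mesh at most $r_k/2$. On each cell, $x_*$ is not $k$-Lipschitz, and the Gram determinant of the components of $g_x(t,x_*(t))$ is nonzero. Both facts persist under small uniform perturbations.

**A smooth Lagrangian.** Choose nonnegative $C^\infty$ functions as follows:

- $\rho(t,X)$ vanishes exactly on the graph of $X_*$;
- $\chi_k(t)$ equals $1$ on $U_k$ and vanishes where $\operatorname{dist}(t,F)\ge2^{1-k}$;
- $\phi_k(v)$ is convex, vanishes exactly on $[-k,k]$, and satisfies $\phi_k(v)\le|v|$.

For positive constants $M_k$ to be determined, set

$$
L(t,X,v):=\Theta(v)+\sum_{k\ge0}M_k\,\chi_k(t)\,\rho(t,X)\,\phi_k(v). \tag{6.1}
$$

Only finitely many terms are nonzero when $v$ is bounded. Thus $L$ is $C^\infty$, with $L\ge\Theta$ and $L_{vv}\ge2$. Its integral along $X_*$ is the number $J_*$ in (4.2).

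Let $\mathcal S_k$ be the set of admissible arcs satisfying

$$
\int_0^1\Big\{\Theta(x')+\sum_{i<k}M_i\,\chi_i(t)\,\rho(t,X)\,\phi_i(x')\Big\}\,dt\le J_*+2 .
$$

This set depends only on $M_0,\dots,M_{k-1}$.

PROPOSITION 6.1. *The constants can be chosen so that, for every $k\ge1$ and every $X\in\mathcal S_k$,*

$$
|x-x_*|\le\eta_k\quad\text{on }U_k. \tag{6.2}
$$

*Proof.* Let $k\ge0$. Suppose that $M_i$ has been chosen for $i<k$ and, if $k\ge1$, that (6.2) holds on $\mathcal S_k$. Assume that no choice of $M_k$ gives the assertion for $k+1$. Taking $M_k=\nu$ for $\nu=1,2,\dots$, we obtain arcs $X^\nu\in\mathcal S_k$ with

$$
\int_0^1\chi_k\,\rho(t,X^\nu)\,\phi_k((x^\nu)')\,dt\to0,\qquad\max_{U_{k+1}}|x^\nu-x_*|>\eta_{k+1}.
$$

The $x^\nu$ are bounded in $W^{1,2}$. Along a subsequence, $X^\nu$ converges uniformly to an admissible arc $X$, and $(x^\nu)'\to x'$ weakly in $L^2$.

The weights $\chi_k\rho(t,X^\nu)$ converge uniformly, and the functions $\phi_k((x^\nu)')$ are bounded in $L^1$. We may therefore replace the weights by their limit. Weak lower semicontinuity then gives $\int_0^1\chi_k\rho(t,X)\phi_k(x')\,dt=0$, so that

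$$
|x'|\le k\quad\text{a.e. on }\{t\in U_k:X(t)\ne X_*(t)\}. \tag{6.3}
$$

There is a point $\tau\in U_{k+1}$ with $x(\tau)\ne x_*(\tau)$. Let $I$ be the closure of the component of $\{X\ne X_*\}$ that contains $\tau$. Both arcs are admissible, so they agree at both ends of $I$. Hence (4.3) holds.

If $k=0$, then (6.3) makes $x$ equal to a constant $\gamma$ on $I$. By (4.4), $\int_I(x_*-\gamma)^2\,dt=0$, contrary to Corollary 4.2.

Let $k\ge1$. The limit $x$ satisfies (6.2), and every interval of length at most $r_k$ containing $\tau$ lies in $U_k$. If $|I|\le r_k$, then $x$ is $k$-Lipschitz on $I$ by (6.3), contrary to Proposition 4.1. If $|I|>r_k$, then $x$ is $k$-Lipschitz on a subinterval of $I$ of length $r_k$ containing $\tau$, contrary to $\mathbf A_k$. This completes the induction. □

**The analytic Lagrangian.** Fix these constants, and let $\Lambda$ be a real analytic approximation of $L$ as above, with $\epsilon=1/4$. Then $\Lambda_{vv}\ge1$ and $\Lambda\ge\max\{\theta(v),v^2\}$. Also $J(X_*)\le J_*+1/4$.

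A minimizing sequence for $(P)$ is bounded in $W^{1,2}$, the constraints pass to uniform limits, and $\Lambda$ is convex in $v$. The direct method therefore gives a solution.

Let $X$ be admissible with $J(X)\le\min(P)+1$. The integral of $L$ along $X$ is at most $J_*+3/2$. Thus $X\in\mathcal S_k$, and (6.2) holds for every $k\ge1$.

Let $\tau\in F$, and let the interval $I$ be a neighborhood of $\tau$. For all large $k$, $I$ contains an interval of length $r_k$ that lies in $U_k$. By $\mathbf A_k$, the function $x$ is neither Lipschitz nor degenerate on $I$. Proposition 2.3 shows that the multiplier rule fails on $I$. This proves assertion 2.

If $F=[0,1]$, then $U_k=[0,1]$ for every $k$. Since $\eta_k\to0$, we have $X=X_*$, and assertion 3 follows.

Finally, let $X$ be a solution and let $\tau\notin F$. The component of $[0,1]\setminus F$ containing $\tau$ has an endpoint in $F$. For large $k$, it therefore contains an interval $I'\subset U_k$ of length $r_k$. Choose an interval $I$ in that component which contains $I'$ and is a neighborhood of $\tau$.

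Only finitely many $\chi_i$ are nonzero on $I$. Hence $|\Lambda_X(t,\xi,v)|\le C(1+|v|)$ for $t\in I$ and bounded $\xi$, and (2.2) is summable on $I$. By Proposition 2.1, the multiplier rule holds on $I$. By $\mathbf A_k$, the function $x$ is not degenerate on $I$, so it is Lipschitz there by Proposition 2.3. Thus $\tau\notin\Gamma(X)\cup\Sigma(X)$. Together with assertion 2, this proves assertion 1. □

### Proof of Theorem 3.1.

Now let $X_*=(x_*,y_*)$ denote the given local minimum, and suppose that $\Sigma:=\Sigma(X_*)$ has positive measure. Remove from $\Sigma$ the countably many endpoints of components of $[0,1]\setminus\Sigma$. By Egorov's theorem, what remains contains a compact set $B$ of positive measure on which $x_*'$ exists and is bounded, and such that

$$
|x_*(t)-x_*(\tau)-x_*'(\tau)(t-\tau)|\le\omega(|t-\tau|)\,|t-\tau|\qquad(\tau\in B,\ t\in[0,1]), \tag{6.4}
$$

where $\omega$ is nondecreasing and $\omega(0+)=0$. By the choice of $B$, the function $x_*$ is Lipschitz on no interval that meets $B$.

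For an interval $I$, write $\|f\|_I:=(|I|^{-1}\int_If^2)^{1/2}$. Let $\Pi_I$ be the orthogonal projection of $L^2(I)$ onto the affine functions, and put

$$
\sigma(I):=\|x_*-\Pi_Ix_*\|_I .
$$

An affine function $a$ satisfies $\max_I|a|\le2\|a\|_I$. If $I$ meets $B$, then $x_*$ is not affine on $I$, and (6.4) gives

$$
0<\sigma(I)\le\omega(|I|)\,|I|. \tag{6.5}
$$

We first select intervals on which the end values of $x_*$ are controlled by $\sigma$.

PROPOSITION 6.2. *There are arbitrarily short intervals $I$ meeting $B$ such that $|x_*-\Pi_Ix_*|\le10\,\sigma(I)$ at both endpoints of $I$.*

*Proof.* Take an arbitrarily short interval $I^0$ with both endpoints in $B$. Among the subintervals of $I^0$ that meet $B$, choose $I$ to maximize $\sigma(I)^2/|I|$. The maximum is attained, since this quantity is positive and continuous, and tends to zero with $|I|$ by (6.5). Let $\tau$ be an endpoint of $I$.

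Suppose that $\tau\notin B$. Then $\tau$ is interior to $I^0$ and may be moved outward. Under this motion, the derivative of

$$
|I|\,\sigma(I)^2=\min_{a\text{ affine}}\int_I(x_*-a)^2\,dt
$$

is $(x_*-\Pi_Ix_*)(\tau)^2$. Indeed, the coefficients of the minimizing $a$ are $C^1$ functions of $\tau$, and their variation contributes nothing, by stationarity. The maximality of $I$ now gives $(x_*-\Pi_Ix_*)(\tau)^2\le2\sigma(I)^2$.

Suppose that $\tau\in B$. Let $I_k\subset I$ have endpoint $\tau$ and length $2^{-k}|I|$, and put $\alpha_k:=\Pi_{I_k}x_*$. By maximality, $\sigma(I_k)\le2^{-k/2}\sigma(I)$. Since $\alpha_{k+1}-\alpha_k=\Pi_{I_{k+1}}(x_*-\alpha_k)$, we have

$$
|\alpha_{k+1}(\tau)-\alpha_k(\tau)|\le2\|x_*-\alpha_k\|_{I_{k+1}}\le2\sqrt2\,\sigma(I_k).
$$

Continuity of $x_*$ gives $\alpha_k(\tau)\to x_*(\tau)$. Summing over $k\ge0$ proves the claim, because $2\sqrt2/(1-2^{-1/2})<10$. □

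We work along a sequence of such intervals $I$ with $r:=|I|\to0$, and drop $I$ from the notation $\|\cdot\|$, $\Pi$, $\sigma$. Integrals are over $I$. The positive constants $c,C,C_1$ do not depend on $I$, and $o(\cdot)$ refers to $r\to0$.

Let $\ell$ be the affine function that agrees with $x_*$ at the ends of $I$. Its slope $\bar v$ is bounded, by (6.4). Put $\zeta:=x_*-\ell$. Proposition 6.2 and (6.5) give

$$
\|\Pi\zeta\|\le10\sigma,\qquad\|\zeta-\Pi\zeta\|=\sigma,\qquad\|\zeta\|\le11\sigma,\qquad\sigma=o(r). \tag{6.6}
$$

Let $w$ equal $\zeta'$ where $|\zeta'|\le1$, and $0$ elsewhere. Define

$$
G:=\int w^2,\qquad E:=\int|\zeta'-w|,\qquad V:=\int|\zeta'| .
$$

We have $E>0$, since $x_*$ is not Lipschitz on $I$. By absolute continuity, $E\le V\to0$. Furthermore,

$$
\sigma\le\max_I|\zeta|\le V,\qquad V^2\le(\sqrt{rG}+E)^2\le2rG+2E^2=o(G+E). \tag{6.7}
$$

**A comparison inequality.** Call a Lipschitz function $\psi$ on $I$ a *substitute* if it vanishes at both ends and

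$$
|\psi'|\le2\ \text{ a.e.},\qquad\Pi\psi=\Pi\zeta,\qquad\|\psi-\Pi\zeta\|=\sigma .
$$

Then $\psi$ and $\zeta$ have the same integrals against affine functions, and $\int\psi^2=\int\zeta^2$. Since $g$ has degree at most two, it follows that $\int g(t,\ell+\psi)=\int g(t,x_*)$. This is the only use of the restriction on the degree.

Replacing $x_*$ by $\ell+\psi$ on $I$ therefore gives an admissible arc $X$ that equals $X_*$ outside $I$. On $I$ it satisfies

$$
|X-X_*|\le|\psi-\zeta|+C\int|\psi-\zeta| .
$$

For small $r$ it is close to $X_*$ in $W^{1,1}$, so $J(X)\ge J(X_*)$. As $\bar v+\psi'$ is bounded, we obtain

$$
\int\Lambda(t,X_*,\bar v+\zeta')\le\int\Lambda(t,X_*,\bar v+\psi')+C\int|\psi-\zeta| .
$$

Introduce

$$
\pi(t):=\Lambda_v(t,X_*(t),\bar v),\qquad W(t,u):=\Lambda(t,X_*(t),\bar v+u)-\Lambda(t,X_*(t),\bar v)-\pi(t)u .
$$

The function $\pi$ is an arc with $|\pi'|\le C(1+|\zeta'|)$. Integrating $\pi(\psi'-\zeta')$ by parts, we find that every substitute satisfies

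$$
\int W(t,\zeta')\le\int W(t,\psi')+C\int(1+|\zeta'|)\,|\psi-\zeta| . \tag{6.8}
$$

We have $W(t,0)=0$. Since $\Lambda_{vv}$ is positive and continuous,

$$
\begin{aligned}
W(t,u)&\ge c\min\{u^2,|u|\}&&(u\in\mathbb R),\\
|W(t,u_1)-W(t,u_2)|&\le C(|u_1|+|u_2|)\,|u_1-u_2|&&(|u_1|,|u_2|\le2).
\end{aligned}\tag{6.9}
$$

To build substitutes, fix on $[0,1]$ a linear map $S$ from the affine functions to the Lipschitz functions vanishing at both ends, such that $\Pi Sa=a$ and $\|Sa-a\|\le\|a\|/20$. Such a map exists: if $S_0$ is multiplication by a Lipschitz cutoff that is close enough to $1$ in $L^2$, we may take $S=S_0(\Pi S_0)^{-1}$. Fix also a Lipschitz function $\varphi$ vanishing at both ends, with $\Pi\varphi=0$ and $\|\varphi\|=1$. After rescaling the variable to $I$, we have

$$
|Sa|+r|(Sa)'|\le C\|a\|,\qquad|\varphi|+r|\varphi'|\le C .
$$

Put $\xi:=S\Pi\zeta$. By (6.6),

$$
\Pi\xi=\Pi\zeta,\qquad\|\xi-\Pi\zeta\|\le\sigma/2,\qquad|\xi|+r|\xi'|\le C\sigma. \tag{6.10}
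$$

**The first substitute.** By the intermediate value theorem, there is $s\in[0,2\sigma]$ such that $\psi:=\xi+s\varphi$ satisfies $\|\psi-\Pi\zeta\|=\sigma$. We have $|\psi|\le C\sigma$ and $|\psi'|\le C\sigma/r=o(1)$. Thus $\psi$ is a substitute for small $r$. From (6.6)–(6.9),

$$
c(G+E)\le C\sigma^2/r+Cr\sigma+CV^2 .
$$

By (6.7), the last term can be absorbed on the left. Since $\sigma=o(r)$, we conclude that

$$
G+E=o(\sigma),\qquad V^2=o(\sigma),\qquad (G+E)/r=o(1). \tag{6.11}
$$

**The second substitute.** We now remove the large slopes from $\zeta$ and restore the constraints at a cost $o(E)$.

Let $\bar w$ be the mean of $w$ on $I$. Since $\int\zeta'=0$, we have $|\bar w|\le E/r$. Let $\zeta_1$ be the primitive of $w-\bar w$ that vanishes at both ends. Then $|\zeta_1-\zeta|\le2E$. The function $\zeta_2:=\zeta_1+S\Pi(\zeta-\zeta_1)$ satisfies

$$
\Pi\zeta_2=\Pi\zeta,\qquad|\zeta_2-\zeta|\le C_1E,\qquad|\zeta_2'-w|\le C_1E/r .
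$$

For $|s|\le1$, put $\psi_s:=(1+s)\zeta_2-s\xi$. Then $\Pi\psi_s=\Pi\zeta$, and (6.10) gives

$$
\big|\,\|\psi_s-\Pi\zeta\|-(1+s)\sigma\,\big|\le2C_1E+|s|\sigma/2 .
$$

Let $s_0:=4C_1E/\sigma$, which is $o(1)$ by (6.11). The norm $\|\psi_s-\Pi\zeta\|$ is at least $\sigma$ at $s=s_0$ and at most $\sigma$ at $s=-s_0$. It therefore equals $\sigma$ for some $|s|\le s_0$. For this $s$, the function $\psi:=\psi_s$ satisfies

$$
|\psi'-w|\le s_0|w|+CE/r,\qquad|\psi-\zeta|\le s_0|\zeta|+CE .
$$

In particular, it is a substitute for small $r$. By (6.6), (6.7), (6.9) and (6.11),

$$
\int|W(t,\psi')-W(t,w)|\le C\big(s_0G+E\sqrt{G/r}+E^2/r\big)=o(E),
$$

$$
\int(1+|\zeta'|)\,|\psi-\zeta|\le s_0(11r\sigma+V^2)+CE(r+V)=o(E).
$$

On the other hand, the first inequality in (6.9) gives

$$
\int W(t,\zeta')\ge\int W(t,w)+cE .
$$

Inserting these three estimates in (6.8), we obtain $cE\le o(E)$. Since $E>0$, this is impossible for small $r$. Hence $\Sigma$ has measure zero. The last assertion of the theorem follows from Proposition 2.1. □
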